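# On Clustering in the Hyperbolic Plane to Minimize the Sum of Radii

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem of covering $n$ points of the hyperbolic plane by at most $k$ balls, centered at input points, of minimum total radius. We give a deterministic exact algorithm that runs in $n^{O(\log^* k)}$ time, assuming unit-cost real arithmetic and comparison of sums of distances. The iterated logarithm appears to be necessary. The problem is W[1]-hard with parameter $k$, so it has no polynomial-time algorithm unless FPT = W[1]. Moreover, a running time of $f(k)\,n^{o(\log^* k)}$ would allow $t$-cliques in $N$-vertex graphs to be found in $g(t)\,N^{o(t)}$ time. In hyperbolic 3-space, with the points specified by their pairwise distances, the problem is NP-hard.

**Keywords** Clustering · Sum of radii · Hyperbolic geometry · Treewidth · Parameterized complexity

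## 1 Introduction

The sum of radii is a standard objective in clustering and in assigning ranges to base stations. Its complexity is unusually sensitive to the geometry of the input. Let $P$ be a set of $n$ points in a metric space, and let $B(c,r)$ denote the closed ball with center $c$ and radius $r\ge0$. A *$k$-cover* of $Q\subseteq P$ is a family of at most $k$ balls, centered at points of $P$, whose union contains $Q$. Its *cost* is the sum of the radii. The $k$-cover problem is the following.

> Given $P$ and an integer $1\le k\le n$, find a $k$-cover of $P$ of least cost.

Charikar and Panigrahy [4] gave a constant-factor approximation, and polynomial-time approximation schemes are now known for all metrics [7, 13]. Exact solution is more delicate. Gibson, Kanade, Krohn, Pirwani and Varadarajan [11] gave a randomized $n^{O(\log n\log\Delta)}$ algorithm, where $\Delta$ is the aspect ratio. Banerjee et al. [1] improved this to $n^{O(\log n\log\log n+\log\Delta)}$, and Gadekar [9] proved hardness with parameter $k$ in general metrics. Polynomial time is achievable in graphs of bounded treewidth [6] and on stable instances [16].

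Our starting point is a contrast found by Gibson et al. In the Euclidean plane the problem takes polynomial time, provided that costs can be compared [12]. In the metrics of weighted planar graphs it is NP-hard [11]. The hardness proof crowds many balls of geometrically growing radii around one small region, which cannot happen in an optimal Euclidean cover. The hyperbolic plane $\mathbb H^2$ is as symmetric as the Euclidean plane, but it has room for such crowding. On which side of the contrast does it fall?

We know of no earlier work on this question. For points in $\mathbb H^2$, the best exact bounds we are aware of are the general one of [1] and the $n^{O(k)}$ of exhaustive search.

### Our Results

Under standard assumptions, it falls on neither side. Our first result is a deterministic $n^{O(\log^*k)}$ algorithm for $\mathbb H^2$, with no dependence on the aspect ratio. Here $\log^*$ is the iterated logarithm, taken to be at least 1. As in [12], we assume that costs can be compared. For rational coordinates we can drop this assumption and allow an additive error $\eta$, at the price of a factor polynomial in the input length and $\log(1/\eta)$.

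The iterated logarithm arises as follows. From a large ball of radius $r$ in an optimal cover, we can walk towards infinity and cross only $O(1)$ balls before meeting one of radius greater than $e^{r/2}$. Once $r\ge2\ln k$, we can walk all the way.

Our second result is a matching conditional lower bound. We reduce $t$-Clique to the $k$-cover problem in $\mathbb H^2$, with $k$ at most a tower of twos of height $O(t)$. Hence there is no polynomial-time algorithm unless FPT = W[1], and the exponent $O(\log^*k)$ is optimal unless $t$-Clique can be solved in $g(t)N^{o(t)}$ time. We do not use the Exponential Time Hypothesis.

Our third result is that the problem is NP-hard in $\mathbb H^3$ when the input is a table of distances.

Several ingredients come from earlier work. Cutting rectangles so as to meet few optimal balls is the method of [12]. Forcing a cover by means of geometrically growing radii is the method of [11]. Bounding treewidth through the distance to the outer face has been used in $\mathbb H^2$ by Kisfaludi-Bak [14] and Bläsius et al. [3], who obtain logarithmic bounds for disks of equal or similar radii. The row-and-column layout of our reduction follows Marx's grid tiling [15].

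Section 2 presents the algorithm, and Sect. 3 adapts it to rational input. Section 4 proves the lower bound in the plane, Sect. 5 treats $\mathbb H^3$, and Sect. 6 lists open problems.

## 2 Algorithm for the Hyperbolic Plane

We use the upper half-plane model, in which
$$\cosh d(p,q)=1+\frac{|p-q|^2}{2y_py_q}.$$
Horizontal translations and dilations about the origin are isometries, and $d(p,q)\ge|\ln(y_p/y_q)|$. The ball with center $(a,b)$ and radius $r$ is the Euclidean disk
$$(x-a)^2+y^2+b^2\le 2yb\cosh r. \tag{1}$$
Its lowest point has height $be^{-r}$. Its Euclidean diameter, which we call its *size*, is $2b\sinh r$. The words center, radius and distance are meant in the hyperbolic sense. Lines, segments, rectangles and convexity are Euclidean.

Fix an optimal $k$-cover $\mathcal S$ with as few balls as possible. Its members are among the at most $n^2$ *candidate* balls $B(p,d(p,q))$ with $p,q\in P$. A ball is *small* if its radius is at most 3, and *large* otherwise. We begin with two standard consequences of optimality.

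**Lemma 1** *(a) No ball of $\mathcal S$ contains the center of another. (b) If some balls of $\mathcal S$ have radii at most $D$ and centers within distance $D$ of one point, then their radii sum to at most $3D$.*

*Proof* If $B(c,r)$ contains the center of $B(c',r')$, then $B(c,r+r')$ can replace both. In (b), a ball of radius $3D$ about any one of the centers can replace the whole subfamily. □

**Lemma 2** *Let $C>0$ be a constant. The balls of $\mathcal S$ with center $(a,b)\in[-C,C]\times(0,C]$ and radius $r\le3+\frac12\ln(C/b)$ have total size $O(1)$.*

*Proof* Group these balls by $j=\lfloor\ln(C/b)\rfloor\ge0$. In group $j$, the centers are within distance $j+2$ of $(0,C)$ and the radii are at most $j+4$. By Lemma 1(b), the radii sum to $O(j+1)$. A ball of the group has size at most $2bre^r=O(re^{-j/2})$. Summing over $j$ proves the lemma. □

**Lemma 3** *Let $Z\subset\mathbb H^2$ be a closed axis-parallel rectangle whose longer side has Euclidean length $\ell$. The sum of $\min(\mathrm{size}(B),\ell)$ over the small balls $B\in\mathcal S$ that meet $Z$ is $O(\ell)$. Also, every point lies in $O(1)$ small balls of $\mathcal S$.*

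*Proof* We first show that for any point $z$ and $0<\delta\le2$, only $O(1)$ small balls of radius at least $\delta$ come within distance $\delta$ of $z$.

Consider those with centers within $2\delta$ of $z$. If there are at least two, their radii are below $4\delta$ by Lemma 1(a), so there are at most 12 by Lemma 1(b). Now take two of the others, $B(c,r)$ and $B(c',r')$, with centers at distances $s\ge s'>2\delta$ from $z$. Note that $s'\le5$. If the angle $\theta$ between $c$ and $c'$ at $z$ is at most $1/30$, then
$$d(c,c')\le s-s'+\theta\sinh s'\le s-s'/2<s-\delta\le r,$$
contrary to Lemma 1(a). So these balls also number $O(1)$. Taking $\delta$ below every positive radius gives the last assertion of the lemma.

Let $y_0$ be the height of the bottom of $Z$. If $y_0\le\ell$, normalize so that $\ell=1$ and $Z\subseteq[0,1]\times(0,2]$. Lemma 2, with a large constant $C$, then applies to all small balls that meet $Z$.

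If $y_0>\ell$, then $Z$ lies within distance $\delta=2\ell/y_0$ of a corner $z$. A small ball of radius $r$ that meets $Z$ has size $O(y_0r)$, so it suffices to show that $\sum\min(r,\delta)=O(\delta)$. The balls with $r\ge\delta$ were counted above. The others have total radius at most $6\delta$ by Lemma 1(b). □

The next lemma is the source of the iterated logarithm.

**Lemma 4** *Let $B\in\mathcal S$ be large, with center $(a,b)$ and radius $r$, and put $h=2b/\cosh r$. For a set of values $x$ of positive measure, the vertical ray $\{x\}\times(0,h]$ starts in $B$ and meets $O(1)$ balls of $\mathcal S$ of radius at most $e^{r/2}$. If $r\ge2\ln k$, we can require that it meets $O(1)$ balls of $\mathcal S$ in all.*

*Proof* Normalize the center of $B$ to $(0,1)$, and choose $x$ uniformly from $[-1,1]$. We have $h<1/4$ and $h=O(e^{-r})$. By (1), $(x,h)\in B$.

Let $B'\in\mathcal S\setminus\{B\}$, with center $(a',b')$ and radius $s$, meet $[-1,1]\times(0,h]$. Since $(0,1)\notin B'$, we have $2b'\cosh s<a'^2+b'^2+1$. By (1), every $(x,y)\in B'$ with $y\le h$ therefore satisfies
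$$(x-a')^2+\tfrac34b'^2\le h(a'^2+1).$$
Applying this to a point with $|x|\le1$ gives $|a'|\le3$ and $b'\le2$. It follows that $|x-a'|\le\sqrt{10h}$. So the ray meets $B'$ with probability $O(e^{-r/2})$, and also with probability at most $\mathrm{size}(B')$.

If $r\ge2\ln k$, the first bound shows that the expected number of balls met is $O(1)$.

In general, put $R=e^{r/2}$. The balls to which Lemma 2 applies with $C=3$ contribute $O(1)$ to the expectation, by the second bound. Every other $B'$ with $s\le R$ has $s>3$ and $\ln(3/b')<2R$, so its center is within $2R+1$ of $(0,3)$. By Lemma 1(b) there are $O(R)$ such balls, and they contribute $O(Re^{-r/2})=O(1)$. Markov's inequality completes the proof. □

### A Partition of the Plane

We now build a partition of $\mathbb R^2$ from $\mathcal S$. It is used only in the analysis.

A family of axis-parallel lines is in *general position* if the following conditions hold:

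- The lines are distinct and avoid $P$.
- No line is tangent to a candidate circle or passes through a common point of two candidate circles.
- No two lines cross on a candidate circle.

Each line below is chosen from a set of positive measure, so we can keep all of them in general position.

*Pieces.* Assign each point of $\bigcup\mathcal S$ to the disk of $\mathcal S$ with respect to which it has least Euclidean power, breaking ties by a fixed order. The points assigned to $B$ form its *piece* $K_B\subseteq B$. The pieces are disjoint and convex, because differences of powers are affine functions. By Lemma 1(a), $K_B$ contains the center of $B$.

*Escape paths.* Choose an open axis-parallel rectangle $Z_0$ that contains all balls of $\mathcal S$ and has its closure in $\mathbb H^2$. Put $X_\infty=\mathbb R^2\setminus Z_0$. For each large $B$, choose a ray as in Lemma 4, with top point $q$. The *escape path* of $B$ follows the segment from the center of $B$ to $q$, and then follows the ray until it reaches $X_\infty$.

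If this path meets $K_{B'}$, then $B'$ meets the ray. To see this, suppose that $B'\ne B$ and that $K_{B'}$ meets the first segment. The power with respect to $B'$ minus the power with respect to $B$ is positive at the start of the segment and nonpositive at some point of it. It is therefore nonpositive at $q$, and $q\in B$ gives $q\in B'$.

*Obstacles.* The *obstacles* are the pieces that meet an escape path, together with the components of $(\rho\cap Z_0)\setminus\bigcup\mathcal S$ for each chosen ray $\rho$. They are disjoint and convex, and they include all pieces of large balls.

*Cuts and leaves.* Subdivide $Z_0$ recursively. Split the current rectangle by an open segment, called a *cut*, perpendicular to its longer side and within the middle third of that side. By Lemma 3, a uniformly random cut meets $O(1)$ small balls in expectation, so we choose one that meets $O(1)$ of them.

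Stop when the rectangle contains at most one point of $P$ and the balls of $\mathcal S$ that meet it have a common point. This eventually happens, by compactness, since the diameters tend to zero. The final open rectangles are the *leaves*. By Lemma 3, each leaf meets $O(1)$ small balls.

*Parts.* The *parts* are $X_\infty$, the obstacles, and the connected components that remain of the cuts and leaves once the obstacles are removed. They partition $\mathbb R^2$. Let $H$ be the graph on the parts in which two parts are adjacent if the closure of one meets the other.

The parts that meet any connected set induce a connected subgraph of $H$. In particular, $H$ is connected. It is also planar. Indeed, each part is a connected union of vertices, edges and faces of one finite arrangement of lines and circles, so $H$ is a contraction of the planar incidence graph of that arrangement.

**Lemma 5** *The treewidth of $H$ is $O(\log^*k)$.*

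*Proof* Let $B$ be large, with radius $r$. Call a ball *huge for $B$* if $r<2\ln k$ and its radius exceeds $e^{r/2}$. By Lemma 4, the escape path of $B$ meets $O(1)$ pieces of balls that are not huge for $B$. By convexity, it meets each piece in at most two intervals. So from any point of the path, we traverse $O(1)$ parts before reaching $X_\infty$ or the piece of a huge ball.

Starting from 3, the map $r\mapsto e^{r/2}$ exceeds $2\ln k$ after $O(\log^*k)$ iterations. Hence there is a $\lambda=O(\log^*k)$, $\lambda\ge1$, such that all obstacles and their neighbors are within distance $\lambda$ of $X_\infty$ in $H$.

Let $H'$ be obtained from $H$ by deleting $X_\infty$, the obstacles and the neighbors of the obstacles. If a cut or leaf meets an obstacle, then each of its remaining components is adjacent to an obstacle. So the vertices of $H'$ are entire cuts and leaves.

For each rectangle of the recursion, form a bag from the at most four cuts that contain its sides, together with its own cut, or the rectangle itself if it is a leaf. Arranged along the recursion tree and restricted to $H'$, these bags form a tree decomposition. Thus $H'$ has treewidth at most 4.

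Let $\Gamma_g$ be the triangulated $g\times g$ grid with one corner joined to all border vertices. Every connected planar graph of treewidth at least $9g+5$ can be contracted to $\Gamma_g$ ([8]; see [5, Theorem 7.25]). Suppose that $H$ can be contracted to $\Gamma_g$.

Contraction does not increase distances. So the images of the deleted vertices lie within distance $\lambda$ of one vertex of $\Gamma_g$. They are thus confined to one square of side $2\lambda+1$ and a border strip of width $\lambda+1$. If $g$ exceeds a suitable constant times $\lambda$, some $6\times6$ subgrid avoids them. That subgrid is a minor of $H'$, which is impossible. Hence $H$ has treewidth $O(\lambda)$. □

### The Algorithm

Let $w=c\log^*k$ for a sufficiently large integer constant $c$. A *fence* is a union of at most $w$ candidate disks and at most $w$ axis-parallel lines in general position. Let $\mathcal F$ consist of all sets $P\cap\Omega$, where $\Omega$ is a union of components of the complement of a fence. Note that $\emptyset,P\in\mathcal F$.

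For $Q\in\mathcal F$ and $0\le\kappa\le k$, the algorithm stores a $\kappa$-cover $\mathrm{best}(Q,\kappa)$ of $Q$, or a symbol of infinite cost.

**Algorithm 1**

1. Compute $\mathcal F$.
2. Set $\mathrm{best}(\emptyset,0)=\emptyset$. Give $\mathrm{best}(Q,0)$ infinite cost for $Q\ne\emptyset$.
3. For $\kappa=1,\dots,k$ and each $Q\in\mathcal F$, let $\mathrm{best}(Q,\kappa)$ be the cheapest family of the form
$$\mathcal C\cup\mathrm{best}(Q_1,\kappa_1)\cup\mathrm{best}(Q_2,\kappa_2).$$
Here $\mathcal C$ is a set of at most $2w$ candidate balls, $Q_1,Q_2\in\mathcal F$, and $\kappa_1,\kappa_2<\kappa$. We require $|\mathcal C|+\kappa_1+\kappa_2\le\kappa$ and $Q\subseteq Q_1\cup Q_2\cup\bigcup\mathcal C$.
4. Return the cheapest of the covers $\mathrm{best}(P,\kappa)$, $\kappa\le k$.

*Running Time* There are $n^{O(w)}$ choices for the disks of a fence and for its numbers of vertical and horizontal lines. Fix one choice. The positions of the lines are at most $w$ real parameters, and general position means that $n^{O(1)}$ polynomials of constant degree do not vanish.

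As the parameters move within one component of this open set, the arrangement changes by an isotopy that fixes $P$. So the partition of $P$ induced by the fence does not change. For $s$ polynomials of degree at most $D$ in $m$ variables, one can compute a point in every component of every sign condition with $s^{m+1}D^{O(m)}$ operations [2, Chap. 13]. We therefore obtain all the induced partitions in $n^{O(w)}$ time.

The complement of a fence has $O(w^2)$ components, and $2^{w^{O(1)}}=n^{O(1)}$. Thus $\mathcal F$ has $n^{O(w)}$ members, and the whole algorithm takes $n^{O(w)}$ time.

*Correctness* Every finite entry is a valid cover, so we must show that the output costs at most $\mathrm{cost}(\mathcal S)$.

For a part $X$, let $\mathcal S(X)$ be the set of balls whose pieces meet $X$. These balls cover $P\cap X$. We have $|\mathcal S(X)|=O(1)$: an obstacle meets at most one piece, $X_\infty$ meets none, and any other part meets only pieces of small balls that meet its cut or leaf.

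Take a rooted tree decomposition of $H$ of width $O(\log^*k)$, in which the root bag is empty and each internal node has two children. For a node $u$, define the following.

- $\mathcal S_u$ is the union of the sets $\mathcal S(X)$ over the parts $X$ in the bag of $u$.
- $V_u$ is the union of the parts in the bags of the subtree rooted at $u$.
- $Q_u=(P\cap V_u)\setminus\bigcup\mathcal S_u$.
- $\mathcal A_u$ is the set of balls that occur in $\mathcal S_v$ for some descendant $v$ of $u$, but not in $\mathcal S_u$.

The balls of $\mathcal A_u$ cover $Q_u$. At the root, $Q_u=P$ and $\mathcal A_u=\mathcal S$. At a childless node, both are empty.

We claim that $Q_u\in\mathcal F$. Form a fence from the disks of $\mathcal S_u$ and the following lines. For each part in the bag that lies on a ray or a cut, take its supporting line. For each part of a leaf, take the four lines bounding that leaf. For $X_\infty$, take the four lines bounding $Z_0$. If $c$ is large enough, there are at most $w$ disks and $w$ lines. The fence is disjoint from $Q_u$.

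Let $\Omega$ be a component of the complement of this fence. If $\Omega$ meets a part in the bag, then it lies in $X_\infty$ or in one leaf, so it contains at most one point of $P$. Otherwise, the parts meeting $\Omega$ form a connected subgraph that avoids the bag, so $\Omega$ is contained in $V_u$ or disjoint from it. In every case, $P\cap\Omega$ is contained in $Q_u$ or disjoint from it. This proves the claim.

We now show by induction that $\mathrm{best}(Q_u,|\mathcal A_u|)$ costs at most $\mathrm{cost}(\mathcal A_u)$. Let $u$ have children $u_1,u_2$, and put $\mathcal C=(\mathcal S_{u_1}\cup\mathcal S_{u_2})\setminus\mathcal S_u$. Then $|\mathcal C|\le2w$ and
$$Q_u\subseteq Q_{u_1}\cup Q_{u_2}\cup\bigcup\mathcal C.$$
Each piece is connected, so the nodes $v$ with $B\in\mathcal S_v$ form a subtree for every $B$. Hence $\mathcal A_u$ is the disjoint union of $\mathcal A_{u_1}$, $\mathcal A_{u_2}$ and $\mathcal C$.

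If $\mathcal A_{u_1}$ and $\mathcal A_{u_2}$ are both smaller than $\mathcal A_u$, Step 3 tries this decomposition. Otherwise, say $\mathcal A_{u_1}=\mathcal A_u$. Then $\mathcal C$ and $Q_{u_2}$ are empty, so $Q_u\subseteq Q_{u_1}$. The bound follows because shrinking $Q$ never increases the cost of $\mathrm{best}(Q,\kappa)$.

**Theorem 6** *On a real RAM that compares sums of distances at unit cost, an optimal $k$-cover of $n$ points in $\mathbb H^2$ can be computed deterministically in $n^{O(\log^*k)}$ time.*

## 3 Additive Approximation for Rational Input

Suppose that the coordinates are rationals of at most $\Lambda$ bits. By (1), the candidate circles have rational equations. Their intersection points and axis-parallel tangents have coordinates of degree at most 2 over $\mathbb Q$. So general position can be expressed by rational polynomials of constant degree, and the procedure of [2] computes $\mathcal F$ with $n^{O(w)}\Lambda^{O(1)}$ bit operations.

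It remains to compare costs. Give each candidate ball a rational weight that exceeds its radius by between 0 and $\eta/k$. Run Algorithm 1 with these weights, leaving the balls themselves unchanged. The induction above uses only that costs are nonnegative and additive. So the output weighs no more than $\mathcal S$, and its cost is at most $\mathrm{cost}(\mathcal S)+\eta$.

**Theorem 7** *Given $n$ points in $\mathbb H^2$ with $\Lambda$-bit rational coordinates and $0<\eta<1$, a $k$-cover whose cost is within $\eta$ of the optimum can be computed with $n^{O(\log^*k)}(\Lambda+\log(1/\eta))^{O(1)}$ bit operations.*

## 4 Hardness in the Hyperbolic Plane

We reduce from $t$-Clique. We first force every cheap cover to use $k$ prescribed centers. We then encode the choice of a clique in tiny changes to the $k$ radii.

The forcing lemma adapts Claim 5 of [11], and holds in hyperbolic space of any dimension.

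**Lemma 8** *Let $B_i=B(c_i,r_i)$, $1\le i\le k$, satisfy $r_1\ge10$ and $r_{i+1}\ge4r_i$. Let $W_i$ be a set of $i+1$ witnesses at distance $r_i'\in[r_i-\frac1{2k},r_i]$ from $c_i$. Suppose that each of them is at distance at least $1.5r_i+1$ from the rest of $W_i$ and from every $B_j$ with $j\ne i$. Let $P$ consist of the centers, the witnesses, and any further points that each lie within distance 1 of at least two of the $B_i$.*

*Then every $k$-cover of $P$ of cost at most $\sum r_i+\frac12$ consists of one ball about each $c_i$, of radius at least $r_i'$.*

*Proof* We use downward induction on $i$. Suppose that the required balls exist for all $j>i$. At most $i$ other balls remain. After we pay $r_j'$ for each $j>i$, the remaining budget is at most $\frac43r_i+1<1.5r_i$.

Some witness $q\in W_i$ is not a center of the cover. For $j>i$ we have $d(c_j,q)\ge r_j+1.5r_i$, so the ball about $c_j$ cannot reach $q$ within the budget. Every point of $P\setminus\{q,c_i\}$ is at distance at least $1.5r_i$ from $q$. So $q$ is covered by a ball centered at $c_i$. □

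### A System of Wires

Let $G$ be a graph on $\{1,\dots,N\}$ with at least one edge, and let $t\ge2$.

The system has rows $0,\dots,t+1$. Each row is a left-to-right sequence of *wires*, with a *node* between any two consecutive wires. For $0\le i\le t$ and $1\le j\le t$, a *link* $Y_{i,j}$ joins a node of row $i$ to a node of row $i+1$. Each node belongs to one link. In row $i$ the nodes appear in the order of the links
$$Y_{i-1,1},\ Y_{i,1},\ Y_{i-1,2},\ Y_{i,2},\ \dots,\ Y_{i-1,t},\ Y_{i,t},$$
where links that do not exist are omitted.

Put $\beta=4tN$. Let $\beta_i=\beta$ for odd $i$, and $\beta_i=\beta^2$ for even $i$. In row $i$, $1\le i\le t$, number the wires $0,\dots,2t$. The *allowed values* of the wires are as follows.

- An even-numbered wire of row $i$ may take the values $\beta_ia$, with $a\in\{1,\dots,N\}$.
- Wire $2j-1$ of row $i$ may take the values $\beta_ia+(-1)^ib$, with $a,b\in\{1,\dots,N\}$. Here we require $a=b$ if $i=j$, and $ab\in E(G)$ if $i\ne j$.
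- A wire of row $0$ or $t+1$ may take any integer value in $[-tN,tN]$.

A *valuation* gives each wire an allowed value and each link an integer value, so that at every node the right wire minus the left wire equals the link. Put $M=2\beta^2N$.

**Claim 9** *If $G$ has a $t$-clique, there is a valuation with all values in $[-M,M]$. If there is a valuation, then $G$ has a $t$-clique.*

*Proof* Given a clique $v_1,\dots,v_t$, use $a=v_i$ throughout row $i$ and $b=v_j$ on each wire $2j-1$. Give $Y_{i,j}$ the value $(-1)^{i+1}v_j$, and use partial sums in rows $0$ and $t+1$.

Conversely, take a valuation and compute the value of $Y_{i,j}$ at both of its nodes. For $1\le i<t$ this gives
$$\beta_i(a'-a)+(-1)^{i+1}b=\beta_{i+1}(\tilde a-\tilde a')+(-1)^{i+1}\tilde b.$$
Here $(a,b)$ and $a'$ describe wires $2j-1$ and $2j$ of row $i$. Likewise, $\tilde a'$ and $(\tilde a,\tilde b)$ describe wires $2j-2$ and $2j-1$ of row $i+1$. The coefficients of $1$, $\beta$ and $\beta^2$ in this equation have absolute value at most $N<\beta/2$, so $a=a'$, $\tilde a=\tilde a'$ and $b=\tilde b$.

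For $i\in\{0,t\}$ the link has absolute value at most $2tN$. Since $2tN+N<\beta$, the value of $a$ again does not change across its node in row $1$ or row $t$.

Thus each row $1\le i\le t$ has a single value $a_i$, and each column $j$ has a single value $b_j$. We have $a_i=b_i$, and $a_ib_j\in E(G)$ for $i\ne j$. □

### The Balls

The *horodisk* $(\xi,D)$ is the Euclidean disk of size $D$ tangent to the $x$-axis at its *base* $\xi$. The distance from a point $(x,y)$ to it is at least
$$\ln\frac{(x-\xi)^2+y^2}{Dy}. \tag{2}$$
For two horodisks, put $\sigma=|\xi-\xi'|/\sqrt{DD'}$. If $\sigma\ge1$, their distance is $2\ln\sigma$. If $0<\sigma<1$, their boundaries cross at an angle that depends only on $\sigma$.

A *chain* is a sequence of horodisks with increasing bases, in which consecutive members have size ratio in $[\frac12,2]$ and $\sigma\in[0.8,0.9]$. Nonconsecutive members, of sizes $D$ and $D'$, have bases at least $0.8(D+D')/\sqrt2$ apart. So they have $\sigma>1.13$, and their distance exceeds $0.2$.

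A *twin* of size $D$ at $x$ is the pair of horodisks $(x\pm\frac{\sqrt3}{4}D,\ D)$. It has $\sigma=\sqrt3/2$, and its boundaries cross at $(x,3D/4)$ and $(x,D/4)$. At the upper crossing, the geodesics towards the two bases and the upward direction make angles of $120^\circ$ with each other. At the lower crossing, the same holds with the downward direction.

We build the rows in order. Row $i$ has a scale $\delta_i$, where $\delta_0=1/(Ct)$ for a large integer constant $C$.

1. If $i\ge1$, do the following for each $j$. Let $(x,y)$ be the lowest point of the ball already built for $Y_{i-1,j}$. Place a twin of size $4y/3$ at $x$, so that its upper crossing is $(x,y)$. Extend it to a chain on both sides, multiplying the size by a factor in $[0.5,0.6]$ at each step, until the size is $\delta_i$. We call this chain a *peak*. Its width is $O(y)$.
2. If $i\le t$, place for each $j$ a twin of size $\delta_i$ halfway between the $j$th peak and the next one. For $j=t$, use the point 1 in place of the next peak. For $i=0$, place the twin at $j/(t+1)$. Under this twin, place the horodisk of size $\delta_i/4$ whose top is the lower crossing. It represents $Y_{i,j}$.
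3. Place horodisks of size $\delta_i$ with bases 0 and 1. Fill the gaps with horodisks of size $\delta_i$, so that everything in the row except the links forms one chain. Splitting this chain in the middle of each twin gives the wires. Each gap is longer than $100\delta_i$, so we can give each wire a positive even number of horodisks.
4. Give each horodisk an *anchor*. For a member of a twin, this is the crossing used in Step 1 or 2. Otherwise it is the top of the horodisk. Replace the $m$th horodisk of the row by the ball of radius $4^m/\delta_i$ that lies inside it and touches its boundary at the anchor. Let $R_i$ be the largest of these radii, and put $\delta_{i+1}=2^{-20R_i}$.

We record some estimates, in which all implied constants are absolute. In row $i$, the bases lie in $[0,1]$ and differ pairwise by at least $0.4\delta_i$. The sizes lie in $[\delta_i/4,1]$.

Suppose that a ball with center $(a,b)$ and radius $r$ replaces the horodisk $(\xi,D)$. Its center lies on the boundary of $(\xi,De^{-r})$, and its anchor has height at least $D/4$. Therefore
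$$|a-\xi|\le De^{-r},\qquad De^{-r}/4\le b\le De^{-r}. \tag{3}$$
So its lowest point has height $\Theta(De^{-2r})$, and its size is $D(1-O(e^{-2r}))$.

It follows that all balls of rows $0,\dots,i$ lie above height $e^{-3R_i}$, whereas $\delta_{i+1}<e^{-13R_i}$. The peaks of row $i+1$ have width and height $O(e^{-2/\delta_i})$, and all horodisks of later rows have size below $\delta_{i+1}$. In particular, the peaks are well separated and the gaps in Step 3 are as long as claimed.

Let $k$ be the total number of balls, and let $T(m)$ denote a tower of $m$ twos. Row $i$ has $O(1/\delta_i)$ balls, so $1/\delta_{i+1}\le2^{2^{O(1/\delta_i)}}$. Hence $k$ and all radii are at most $T(O(t))$. In order of construction, the radii grow by a factor of at least 4.

There are two kinds of *junctions*.

- Each node is a point on the boundaries of three balls: a link and the two members of a twin. The unit vectors from the node towards their centers sum to zero.
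- Any two consecutive balls of a wire have a *binary* junction at the upper crossing of their boundaries. The angle of crossing is bounded away from $0$ and $\pi$.

Every ball belongs to one or two junctions, and every ball at a node belongs to two. So there are at most $k$ junctions.

**Claim 10** *Each junction is at distance at least $0.2$ from every ball that does not belong to it.*

*Proof* Such a ball shares no junction with at least one ball of the given junction. So it suffices to show that two balls with no common junction are at distance at least $0.2$.

We have seen this for two members of a chain. Two links of one row have $\sigma>3$. Now take a link of row $i$ and a member of size $D$ of that row's chain, outside the link's twin. Their bases are at least $0.43\delta_i+0.56D$ apart, so $\sigma>1.9$.

Finally, let $B$ be in row $i$ and let $B'$ be in a later row. If the horodisk of $B'$ has size at most $\delta_{i+1}$, it lies far below $B$. Otherwise, it belongs to the peak under some link $Y$ of row $i$. If $Y\ne B$, then $\sigma=\Omega(\delta_ie^{1/\delta_i})$, which is large. If $Y=B$, let $y$ be the height of the lowest point of $B$. Since $B'$ is not in the twin, it lies below height $0.8y$, and $\ln(1/0.8)>0.2$. □

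**Claim 11** *On the boundary of each ball $B$ of radius $r$, we can place up to $r$ points that are at distance at least $1.5r+2$ from each other and from all other balls.*

*Proof* Let $B$ be in row $i$ and have center $(a,b)$. Choose points on its lower boundary arc, with abscissae evenly spaced in $[a+b,a+2b]$. By (1) and (3), their heights are $\Theta(be^{-r})=\Theta(De^{-2r})$. Their pairwise distances are therefore at least $2r-2\ln r-O(1)$.

Let $(x,y)$ be one of these points, and consider another ball, with horodisk $(\xi',D')$. There are four cases.

- The ball is in an earlier row. It lies above height $\delta_i$, so the distance is at least $\ln(\delta_i/y)$.
- $D'\le\delta_{i+1}$. The distance is at least $\ln(y/\delta_{i+1})\ge10R_i$.
- The ball is in row $i$, or in the peak under a link of row $i$ other than $B$. Then $|x-\xi'|\ge0.3\delta_i$ and $D'\le1$, and we apply (2).
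- The ball is in the peak under $B$. Then $|x-\xi'|\ge b/2$ and $D'=O(be^{-r})$, and we apply (2).

In every case the distance is at least $2r-2\ln(1/\delta_i)-O(1)$. Since $r\ge1/\delta_i\ge C$, all these bounds exceed $1.5r+2$ when $C$ is large. □

### The Points

Let ball $v$ have center $c_v$ and radius $r_v$, and let $m_v\in\{1,2\}$ be its number of junctions. Put
$$\gamma=\frac1{100k},\qquad L=2kM,\qquad \epsilon=\frac{c_0\gamma}{L^2},$$
where $c_0>0$ is a small rational constant. A ball about $c_v$ has *level* $z$ if its radius is $r_v+\epsilon m_vz$.

The set $P$ contains all the centers. It also contains $i+1$ witnesses for the $i$th ball $v$, obtained from Claim 11 and moved a distance $\epsilon m_vM$ towards $c_v$.

The remaining points lie near the junctions. Let $q$ be a junction of ball $v$, and let $n_v$ be the unit vector at $q$ towards $c_v$. For a short tangent vector $\zeta$,
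$$d(c_v,\exp_q\zeta)=r_v-\langle n_v,\zeta\rangle+O(|\zeta|^2).$$
The implied constant is absolute, because $r_v\ge1$.

Suppose that each ball $v$ of the junction is given a *threshold* $p_v\in[-3L,3L]$, and that the three thresholds sum to zero if $q$ is a node. Then the equations $-\langle n_v,\zeta\rangle=\epsilon m_vp_v$ have a solution with $|\zeta|=O(\epsilon L)$. For small $c_0$, the error term is at most $\epsilon\gamma$.

So the point $\exp_q\zeta$ is covered by $v$ at every level $z\ge p_v+\gamma$, and at no level $z<p_v-\gamma$. By Claim 10, no ball outside the junction covers it at a level $z\le L$. We add the following points to $P$.

- At a node, we add one point for each triple of multiples of $\gamma$ in $[-3L,3L]$ with sum zero.
- Let $v,v'$ be consecutive in a wire whose set of allowed values is $A$. Let $a_1<\dots<a_m$ be the elements of $A$ if $v$ has even position in the wire, and of $-A$ otherwise. Put $a_0=-2L$ and $a_{m+1}=2L$. For $0\le s\le m$, we add a point with thresholds $(p_v,p_{v'})=(a_{s+1},-a_s)$.

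Then $|P|=(kN)^{O(1)}$, and the hypotheses of Lemma 8 hold. For any levels $z_v$, the cost of the corresponding balls is
$$\sum_vr_v+\epsilon\sum_vm_vz_v=\sum_vr_v+\epsilon\sum_J\sum_{v\in J}z_v, \tag{4}$$
where $J$ ranges over the junctions.

Suppose that $G$ has a $t$-clique, and take the valuation of Claim 9. Let $z_v$ be the value of $v$ if $v$ is a link. Along a wire of value $f$, let the $z_v$ be $-f,f,\dots,-f,f$. These numbers sum to zero at every junction.

For each point placed at a junction, some ball $v$ of that junction has $z_v\ge p_v$. At a node, this holds because both triples sum to zero. At a binary junction with $z_v=a_j$, ball $v$ works when $s<j$, and $v'$ works when $s\ge j$. Also, $z_v\ge-M$ for all $v$. So the levels $z_v+\gamma$ give a $k$-cover. By (4), its cost is at most $\sum r_v+2k\gamma\epsilon$.

Conversely, suppose that some $k$-cover costs at most $\sum r_v+3k\gamma\epsilon$. By Lemma 8, it consists of one ball about each $c_v$, at a real level $z_v\ge-M$. The budget then gives $z_v\le L$.

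At a node we must have $z_1+z_2+z_3>-6\gamma$. Otherwise, choose multiples $p_1,p_2$ of $\gamma$ with $p_i\in(z_i+\gamma,z_i+2\gamma]$. Then $p_3=-p_1-p_2\ge z_3+2\gamma$, and the point with these thresholds is uncovered.

At a binary junction, take the largest $s\le m$ with $z_v\ge a_s-\gamma$. Ball $v$ misses the point with thresholds $(a_{s+1},-a_s)$. Hence
$$z_v\ge a_s-\gamma,\qquad z_{v'}\ge-a_s-\gamma,$$
and $s\ne0$ because $z_{v'}\le L$.

Thus the levels at each junction sum to at least $-6\gamma$. By (4) and the budget, they also sum to at most $9k\gamma=0.09$. So at a binary junction, $z_v$ is within $0.1$ of $a_s$, and $z_{v'}$ is within $0.1$ of $-a_s$.

Round every level to the nearest integer. Along each wire we obtain $-f,f,\dots,-f,f$ for an allowed value $f$. At a node, the level of the link is within $0.29$ of the negative of the sum of the other two rounded levels. So the three rounded levels sum to zero. This is a valuation, and $G$ has a $t$-clique by Claim 9.

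It remains to make the coordinates rational. Moving each point by at most $\gamma\epsilon/10$ changes the optimum by at most $k\gamma\epsilon/5$. All heights exceed $e^{-4R_{t+1}}$, so $O(R_{t+1}+\log(kN))$ bits per coordinate suffice. The construction consists of explicit formulas, which can be evaluated to this accuracy in $T(O(t))N^{O(1)}$ time. We set $\tau=\sum r_v+2.5k\gamma\epsilon$ and $\eta=k\gamma\epsilon/4$.

**Theorem 12** *Given an $N$-vertex graph $G$ and $t\ge2$, one can compute in $T(O(t))N^{O(1)}$ time a set $P\subset\mathbb H^2$ with rational coordinates, an integer $k\le T(O(t))$, and rationals $\tau$ and $\eta\ge(kN)^{-O(1)}$ with the following property. The optimal $k$-cover of $P$ costs at most $\tau-\eta$ if $G$ has a $t$-clique, and at least $\tau+\eta$ otherwise.*

*Hence the $k$-cover problem in $\mathbb H^2$ is W[1]-hard with parameter $k$. If it can be solved in $f(k)\,n^{o(\log^*k)}$ time, times a polynomial in the input length, then $t$-Clique can be solved in $g(t)N^{o(t)}$ time for some function $g$.*

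Because of the gap $\eta$, these conclusions also apply to the additive problem of Theorem 7.

## 5 The Three-Dimensional Case

The upper half-space model of $\mathbb H^3$ has the same distance formulas, with bases $\xi\in\mathbb R^2$. A whole planar graph now fits into one layer of horoballs.

We reduce from Vertex Cover in planar graphs of maximum degree 3, which is NP-hard [10]. Such a graph can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint grid paths [17]. Scale the drawing by 100. Subdivide the edges into steps of length in $[0.8,0.9]$, so that every bend is a vertex and every edge receives an even number of new vertices.

Subdividing an edge twice increases the vertex cover number by one. So it suffices to find the vertex cover number $\mathrm{vc}(G')$ of the resulting graph $G'$. This graph is triangle-free, and its nonadjacent vertices are at Euclidean distance greater than $1.1$. Let its vertices be $\xi_1,\dots,\xi_k$, and put $\epsilon=0.1/k$.

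For a large constant $C$, let $r_i=4^iC$ and $c_i=(\xi_i,e^{-r_i})$. The ball $B(c_i,r_i)$ lies in the horoball $(\xi_i,1)$. Place $i+1$ witnesses on its boundary, in a vertical plane through $c_i$, as in Claim 11. By (2), they are at distance $2r_i-O(1)$ from all other balls.

For each edge $ij$, add a point at distance $r_i+\epsilon$ from $c_i$ and $r_j+\epsilon$ from $c_j$. We take the upper such point in the vertical plane through $c_i$ and $c_j$. Any third vertex is nonadjacent to $i$ or to $j$. So the distance from this point to any third ball is at least $2\ln1.1-\epsilon>0.1$.

Enlarging the balls of a minimum vertex cover by $\epsilon$ gives a $k$-cover of cost
$$\sum r_i+\epsilon\cdot\mathrm{vc}(G')\le\sum r_i+0.1.$$
By Lemma 8, an optimal cover therefore has one ball about each $c_i$, of radius between $r_i$ and $r_i+0.1$. The balls enlarged by at least $\epsilon$ must form a vertex cover. So the optimum is exactly $\sum r_i+\epsilon\cdot\mathrm{vc}(G')$.

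The coordinates would need exponentially many bits, but the distances do not. Store the heights, and the horizontal offsets of the witnesses from their centers, as floating-point numbers with $O(k)$-bit exponents. The horizontal separation of two points is then either bounded below by a constant or a known multiple of some $e^{-r_i}$. So each distance can be computed to any polynomial number of bits in polynomial time. Finally, $n\ge k^2/2$, so $1/n<\epsilon/3$ for large $k$.

**Theorem 13** *For $n$ points in $\mathbb H^3$, specified by their pairwise distances to any polynomial number of bits, it is NP-hard to approximate the cost of an optimal $k$-cover within an additive error of $1/n$.*

## 6 Future Work

Theorem 13 uses exponentially large distances. It leaves open the complexity in $\mathbb H^3$ when the points have rational coordinates, in which case the diameter is polynomial in the input length.

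In the plane, both of our bounds concern centers at input points. With arbitrary centers, the balls of an optimal cover can be taken to be disjoint, so our junctions disappear. We do not know whether that version can be solved in polynomial time. It would also be interesting to know whether the bound $n^{O(\log^*k)}$ extends to simply connected surfaces whose curvature lies between two negative constants.

## References

1. Banerjee, S., Bartal, Y., Gottlieb, L.-A., Hovav, A.: Novel properties of hierarchical probabilistic partitions and their algorithmic applications. In: FOCS (2024)
2. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
3. Bläsius, T., von der Heydt, J.-P., Kisfaludi-Bak, S., Wilhelm, M., van Wordragen, G.: Structure and independence in hyperbolic uniform disk graphs. arXiv:2407.09362 (2024)
4. Charikar, M., Panigrahy, R.: Clustering to minimize the sum of cluster diameters. J. Comput. Syst. Sci. **68**(2), 417–441 (2004)
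5. Cygan, M., Fomin, F.V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., Saurabh, S.: Parameterized Algorithms. Springer (2015)
6. Drexler, L., Höckendorff, J., Könen, J., Schewior, K.: Clustering graphs of bounded treewidth to minimize the sum of radius-dependent costs. arXiv:2310.02130 (2023)
7. Feng, H., Jin, X., Fan, C., Li, Z., Huang, J., Feng, Q.: Minimum sum of radii with outliers: a deterministic PTAS in $n^{O(\log(1/\varepsilon))}$ time. arXiv:2612.42237
8. Fomin, F.V., Golovach, P.A., Thilikos, D.M.: Contraction obstructions for treewidth. J. Comb. Theory Ser. B **101**(5), 302–314 (2011)
9. Gadekar, A.: On the parameterized approximability of (mergeable) sum of radii clustering. arXiv:2605.06398 (2026)
10. Garey, M.R., Johnson, D.S.: The rectilinear Steiner tree problem is NP-complete. SIAM J. Appl. Math. **32**(4), 826–834 (1977)
11. Gibson, M., Kanade, G., Krohn, E., Pirwani, I.A., Varadarajan, K.: On metric clustering to minimize the sum of radii. Algorithmica **57**, 484–498 (2010)
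12. Gibson, M., Kanade, G., Krohn, E., Pirwani, I.A., Varadarajan, K.: On clustering to minimize the sum of radii. SIAM J. Comput. **41**(1), 47–60 (2012)
13. Grandoni, F., Gupta, A., Yadav, J.: A PTAS for the minimum sum of radii problem. arXiv:2612.20647 (2026)
14. Kisfaludi-Bak, S.: Hyperbolic intersection graphs and (quasi)-polynomial time. In: SODA (2020)
15. Marx, D.: On the optimality of planar and geometric approximation schemes. In: FOCS (2007)
16. Ravichandran, S., Reyzin, L.: Exact sum-of-radii clustering under any constant stability. arXiv:2611.03547 (2026)
17. Valiant, L.G.: Universality considerations in VLSI circuits. IEEE Trans. Comput. **30**(2), 135–140 (1981)
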